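# The cost of including a penalized estimator in a confidence interval when its threshold just exceeds the critical value

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Farchione and Kabaila (2010) found that their variable-width 95% confidence interval contains the hard-thresholding, LASSO, adaptive LASSO and SCAD estimates for thresholds of up to 1.96 standard errors. We ask what happens just beyond this point. Suppose that the threshold is $z+\varepsilon$, where $z$ is the two-sided normal quantile. We determine the smallest increase in maximum expected length that allows a confidence interval to contain the estimate for all data values.

As $\varepsilon\downarrow0$, this cost is of order $\varepsilon^2$ for the LASSO, but only of order $\varepsilon^6$ for hard thresholding and the adaptive LASSO. We find the exact constants, the last two of which involve a theta function. For SCAD the exact order is $\varepsilon^4\exp\{4z\sqrt{2\log(1/\varepsilon)}\}/\log^2(1/\varepsilon)$. When the error variance is estimated, the sixth-power law persists, but its constant does not converge to the known-variance constant as the degrees of freedom increase.

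## 1 Introduction

An analyst who reports a hard-thresholding, LASSO [16], adaptive LASSO [18] or SCAD [3] estimate will usually want the accompanying confidence interval to contain it. Pötscher and Schneider [12] found the shortest fixed-width intervals with this property for the first three estimators, and Schneider [14] extended the analysis to high-dimensional regression. These intervals are long. At level 0.95 and threshold 1.96, their squared length is more than 3.38 times that of the standard interval. When the threshold diverges, variable widths cannot keep the loss bounded (Pötscher [11], Farchione and Kabaila [5]).

Small thresholds behave differently. Farchione and Kabaila [5] computed the largest threshold for which their interval from [4] contains each of the four estimates, and obtained 1.96 every time. Up to this value, the standard interval also contains the estimates. They later found numerically that intervals *centred* on the SCAD estimate perform poorly [6].

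How much must be paid once the threshold passes 1.96, and do the four estimators still behave alike? The admissibility theorems for the standard interval [7, 8, 9] are qualitative and do not measure this cost. We know of no earlier result that gives its order.

We answer both questions by proving matching upper and lower bounds. Section 3 treats hard thresholding and the adaptive LASSO as members of a general class. Section 4 treats the LASSO and SCAD. The resulting ranking of hard thresholding, the adaptive LASSO and the LASSO is the reverse of the fixed-width ranking in [12]. Section 5 deals with unknown error variance.

Our lower bounds start from Pratt's [13] reduction of expected length to testing. Our intervals invert shifted acceptance regions, a classical device used, for example, by Yu and Hoff [17]. Bickel [1] studies a related constrained minimax problem for point estimation.

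## 2 The model, the point estimators and the criterion

As in [5, 12], we reduce Gaussian regression with orthogonal regressors to a sample $Y_1,\dots,Y_n$ from $N(\theta,\sigma^2)$. Until Section 5, $\sigma$ is known. Put $\psi=\sqrt n\,\theta/\sigma$ and $X=\sqrt n\,\bar Y/\sigma\sim N(\psi,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

We describe an estimator with threshold $\tau$ by the derivative $g=g_\tau:(0,\infty)\to[0,\tau]$ of its penalty. We assume that $g$ is continuous and nonincreasing, that $g(0+)=\tau$, and that $t+g(t)$ is nondecreasing. The estimate of $\psi$ is
$$T(x)=\operatorname{sign}(x)\inf\{t>0:\ t+g(t)\ge|x|\}.$$
Thus $T(x)$ lies between $0$ and $x$, and
$$T(x)\le t\iff x\le t+g(t)\qquad(x\ge0,\ t>0).\tag{1}$$
The four estimators are obtained as follows.

| Estimator | $g(t)$ |
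|---|---|
| Hard thresholding | $(\tau-t)_+$ |
| Adaptive LASSO | $(\sqrt{t^2+4\tau^2}-t)/2$ |
| SCAD, with fixed $a>2$ | $\min\{\tau,(a\tau-t)_+/(a-1)\}$ |
| LASSO | $\tau$ |

An interval $C(x)$ with measurable endpoints is called *compatible* if

(a) $T(x)\in C(x)$ for every $x$, and

(b) $P_\psi(\psi\in C(X))\ge1-\alpha$ for every $\psi$.

No symmetry or monotonicity is required. Write $|C|$ for the length of $C$. We use the relative efficiency of [4, 5] and its minimax value:
$$e(\psi)=\left(\frac{E_\psi|C(X)|}{2z}\right)^2,\qquad e^*=\inf_{C\text{ compatible}}\ \sup_\psi e(\psi).$$

For $\tau\le z$, the standard interval is compatible and $e^*=1$, by its minimaxity [7]. From now on $\tau=z+\varepsilon$, and limits are taken as $\varepsilon\downarrow0$. Define
$$d(t)=g(t)-z,\qquad I=\int_0^\infty d(t)_+^2\,dt .$$

## 3 Intervals that include the hard-thresholding or adaptive LASSO estimator when the error variance is known

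Consider the following condition, in which $\gamma\ge1$ and $c_0>0$ are constants.

**(G)** $\ (\tau-g_\tau(t))/t^\gamma\to c_0$ as $(t,\tau)\to(0,z)$.

If $\gamma=1$, then necessarily $c_0\le1$. Under (G),
$$I\sim\frac{2\gamma^2c_0^{-1/\gamma}}{(\gamma+1)(2\gamma+1)}\,\varepsilon^{2+1/\gamma}.$$
Define the theta function
$$\Theta(y)=2z\sum_{j\in\mathbb Z}\phi(y+2jz)=\sum_{j\in\mathbb Z}e^{-\pi^2j^2/(2z^2)}\cos(\pi jy/z).$$
Its maximum is $\vartheta=\Theta(0)>1$.

**Theorem 1.** *Under (G),*
$$e^*-1\sim\tfrac14\vartheta^2I^2.$$
*In particular, $e^*-1\sim\vartheta^2\varepsilon^6/36$ for hard thresholding and $e^*-1\sim\vartheta^2\varepsilon^6/9$ for the adaptive LASSO.*

*This cost is attained asymptotically by compatible intervals that have coverage exactly $1-\alpha$ at every $\psi\ne0$ and satisfy $E_0|C(X)|\le2z-(\vartheta-\Theta(z))I$.*

Appendices A and B contain the proof. At level 0.95, $\vartheta^2\approx2.45$, so the two leading terms are $0.068\,\varepsilon^6$ and $0.272\,\varepsilon^6$. These intervals retain an advantage under sparsity, in the sense of [5]: they gain order $\varepsilon^3$ at $\psi=0$ and lose at most order $\varepsilon^6$ elsewhere. Varying $\gamma$ produces every exponent in $(4,6]$.

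The lower bound for hard thresholding uses only that $0\in C(x)$ for $|x|\le\tau$. Hence no estimator that vanishes on $[-\tau,\tau]$ has an asymptotically smaller cost.

Informally, the theta function arises because the standard interval minimizes average length for every $2z$-periodic weight, not only the flat one. The asymptotically least favourable prior therefore lives on the odd multiples of $z$, with slowly decaying weights. The square of $I$ appears because a local cost of order $I$ can be spread over a range of order $1/I$. The same mechanism governs weakly coupled one-dimensional Schrödinger operators (Simon [15]).

## 4 Intervals that include the LASSO or SCAD estimator when the error variance is known

For these estimators, $g$ is constant near the origin and (G) fails. We write $u\asymp v$ if $u/v$ stays between two positive constants.

**Theorem 2.** *(a) For the LASSO, $e^*-1\sim\varepsilon^2$.*

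*(b) For SCAD,*
$$e^*-1\asymp\frac{\varepsilon^4\exp\{4z\sqrt{2\log(1/\varepsilon)}\}}{\log^2(1/\varepsilon)} .$$

The proof is in Appendix C. Part (a) is elementary and is included for comparison.

For SCAD we have $I\sim z\varepsilon^2$, so extrapolating Theorem 1 would wrongly suggest the order $\varepsilon^4$. The difference is that the acceptance regions must now be shifted throughout a parameter range of fixed length. We cancel the first-order effect on expected length with oscillating shifts outside that range. Their size accounts for the extra factor.

## 5 Intervals that include the hard-thresholding or adaptive LASSO estimator when the error variance is unknown

Let $\hat\Sigma$ estimate $\sigma$, and put $R=\hat\Sigma/\sigma$. Suppose that $\nu R^2\sim\chi^2_\nu$ independently of $X$, where $\nu\ge1$ is fixed. In this section $z$ is the $1-\alpha/2$ quantile of $t_\nu$, and $\varepsilon$, $d$, $I$ and (G) refer to this $z$.

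Following [5], we consider scale-equivariant intervals $(\hat\Sigma/\sqrt n)\,C(\sqrt n\,\bar Y/\hat\Sigma)$ for $\theta$. Condition (a) is unchanged, and (b) becomes $P_\psi(\psi/R\in C(X/R))\ge1-\alpha$. Let $e^*_\nu$ be the infimum, over such $C$, of
$$\sup_\psi\left(\frac{E_\psi\{R\,|C(X/R)|\}}{2z\,E(R)}\right)^2 .$$

**Theorem 3.** *If (G) holds with $\gamma=1$, as it does for hard thresholding and the adaptive LASSO, then*
$$e^*_\nu-1\sim\frac{(\nu+1)(\nu+2)^2}{(\nu+z^2)^3}\cdot\frac{I^2}{4}.$$

Appendix D gives the proof. As $\nu\to\infty$, the first factor tends to $1$ and not to $\vartheta^2$. At level 0.95, the known-variance constant is therefore about 2.45 times the limit of the unknown-variance constants.

Informally, the least favourable prior extends to $|\psi|$ of order $\varepsilon^{-3}$, and at that distance division by $R$ blurs the lattice. There is no conflict with the approximation theorem of [5], which concerns a fixed function $C$.

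## 6 Conclusion

The four estimators share the critical threshold $z$, but their costs just beyond it differ by orders of magnitude. The cost is governed by the shape of the penalty near zero, and it is smallest for hard thresholding.

Our results are asymptotic and give no numerical error bounds for a particular $\varepsilon$. We have not determined the constant for SCAD, or the SCAD rate when the variance is unknown.

## Appendix A. Two general bounds

Positive constants $c,K$ do not depend on $\varepsilon$ and may change from line to line. The symbols $O$ and $o$ are uniform in $x,t,y,\psi$. Put
$$\Delta(\psi)=E_\psi|C(X)|-2z,\qquad\Delta^*=\inf_C\sup_\psi\Delta(\psi).$$
Then $e^*-1\sim\Delta^*/z$ when $\Delta^*\to0$.

Let $L=\sqrt{2\log(1/\varepsilon)}$ and $\omega(y)=1/(1+y^2)$. Note that $\omega(\psi-t)\le2(1+t^2)\omega(\psi)$. Define
$$Df(y)=f(y+z)-f(y-z),\qquad D^{-1}U(y)=\tfrac12\sum_{j\ge0}\{U(y-z-2jz)-U(y+z+2jz)\},$$
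so that $DD^{-1}U=U$.

Define $h(s)$ by $\Phi(s+h)-\Phi(s-h)=1-\alpha$, and put $y_\pm(s)=s\pm h(s)$. The function $h$ is smooth and even, with $h\ge z$ and $h(s)=z+zs^2/2+O(s^4)$.

**Lemma 1.** *Let $\pi=\pi_\varepsilon$ be a finite nonzero measure such that $m=\phi*\pi$ satisfies*
$$|m'|+|m''|=O(m),\qquad |Dm|+|Dm'|=o(m).$$
*Fix $\eta\in(0,1)$. Let $S(t)=\{s:s\operatorname{sign}t\ge(1-\eta)d(|t|)\}$ if $t\neq0$ and $d(|t|)>0$, and let $S(t)=\mathbb R$ otherwise. Then, for small $\varepsilon$,*
$$\pi(\mathbb R)\Delta^*\ge\int\inf_{s\in S(t)}\{s\,Dm(t)+(1-\eta)z\,m(t+z)s^2\}\,dt.\tag{2}$$

*Proof.* Let $C$ be compatible. Put $A(t)=\{x:t\in C(x)\}$ and $B=\{x:x\notin C(x)\}$. Fix $t>0$; negative $t$ is treated by reflection. The hypotheses give $m(t+y)\asymp m(t)$ for bounded $y$.

Let $F_t(s)=\int_{y_-(s)}^{y_+(s)}m(t+y)\,dy$. Then
$$F_t'(0)=Dm(t),\qquad F_t''(0)=Dm'(t)+z\{m(t+z)+m(t-z)\}=(2z+o(1))m(t+z).$$
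Also $F_t'''=O(m(t))$ on $[-1,1]$. Thus $F_t$ is strictly convex on a fixed neighbourhood of zero, where it has a critical point $s_0=o(1)$. Let $s_t=o(1)$ be the point of $S(t)$ nearest to $s_0$. By Taylor's theorem, $F_t(s_t)-F_t(0)$ is at least the integrand in (2).

We now compare $\int_{A(t)}m$ with $F_t(s_t)$. The function $r(y)=m(t+y)/\phi(y)$ is a mixture of exponentials, so it is convex. Write $y_\pm=y_\pm(s_t)$ and $\lambda=r(y_-)$. Differentiating the coverage identity shows that $F_t'(s_t)$ has the sign of $r(y_+)-\lambda$. Hence $r(y_+)\ge\lambda$, with equality if $s_t=s_0$.

The values $r(\pm z)$ and $r(y_+)$ all equal $\lambda+o(m(t))$. On $[-z,z]$ we have $0\le r''\le Km(t)$, while
$$\int_{-z}^zr''=F_t''(0)/\phi(z)\ge c\,m(t).$$
A fixed fraction of this integral therefore comes from a fixed compact subinterval of $(-z,z)$. Comparing $r$ with its chord gives $r\le\lambda-c\,m(t)$ on $[-z/2,z/2]$.

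By convexity, $r\ge\lambda$ outside $[y_-,y_+]$. Since $P_t(X\in A(t))\ge1-\alpha$, it follows that
$$\int_{A(t)}m-F_t(s_t)\ge\int_{y_-}^{y_+}\mathbf 1\{t\notin C(t+y)\}\,(\lambda-r(y))\phi(y)\,dy.$$

The integrand can be negative only if $s_t=(1-\eta)d(t)>0$ and $0\le y\le y_+$, and it is then $o(m(t))$. In that case $y_+\le z+d(t)=g(t)$, so $x=t+y$ satisfies $T(x)\le t\le x$ by (1). As $C(x)$ is an interval containing $T(x)$, the relation $t\notin C(x)$ forces $x\in B$. Therefore
$$\int_{A(t)}m-F_t(s_t)\ge c\int_{|x-t|\le z/2}\mathbf 1\{t\notin C(x)\}\,m(x)\,dx-o(1)\int_{B\cap[t-2z,t+2z]}m .$$

For $x\in B$, the interval $C(x)$ misses either $[x-z/2,x]$ or $[x,x+z/2]$. The integral of the right-hand side over $t$ is thus at least $(cz/2-o(1))\int_Bm\ge0$. Finally, Tonelli's theorem gives
$$\int\Big\{\int_{A(t)}m-F_t(0)\Big\}dt=\int\Delta\,d\pi\le\pi(\mathbb R)\sup_\psi\Delta(\psi).\qquad\square$$

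We apply Lemma 1 to $\pi(d\psi)=w(\psi)\pi_0(d\psi)$, where $w(\psi)=e^{-\kappa|\psi|}$ and $\kappa\to0$. The measure $\pi_0$ will give every interval $[u,u+2z)$ a mass between $z$ and $3z$. Then $\phi*\pi_0\asymp1$, and its first two derivatives are bounded. Since $|w(\psi)/w(x)-1|\le\kappa|x-\psi|e^{|x-\psi|}$,
$$m^{(j)}=w\,\{(\phi*\pi_0)^{(j)}+O(\kappa)\}\qquad(j=0,1,2).\tag{3}$$
If $\pi_0$ is $2z$-periodic, then Lemma 1 applies, and translation by $2z$ gives
$$|Dm(t)|\le(e^{2z\kappa}-1)\,m(t+z).\tag{4}$$

For the upper bounds, define
$$Q(y)=\tfrac z2\{\phi(y+z)+\phi(y-z)\}+\tfrac12D\phi'(y).$$
This function is even, and $\int Q=z$.

**Lemma 2.** *Let $s=s_\varepsilon$ be odd, with $\|s\|_\infty\to0$. On $(0,\infty)$, suppose that $s$ is Lipschitz, $s\ge d$ and $s'\ge-1+c$. Then, for small $\varepsilon$, there is a compatible interval with coverage $1-\alpha$ at each $\psi\ne0$ and*
$$\Delta=-D(\phi*s)+Q*s^2+O(\|s\|_\infty)\,\omega*s^2.\tag{5}$$

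*Proof.* Let $A(t)=[t+y_-(s(t)),\,t+y_+(s(t))]$. Both endpoints increase with $t$, because $y_\pm'(s(t))=1+o(1)$ and the jump at zero is upward. Let $C(x)$ be the closure of $\{t:x\in A(t)\}$. This is an interval containing $x$, and it has the stated coverage.

If $x>0$ and $T(x)<t\le x$, then $t\le x\le t+g(t)\le t+y_+(s(t))$. Hence $T(x)\in C(x)$. The case $x<0$ is symmetric.

Finally, $E_\psi|C(X)|=\int P_\psi(X\in A(t))\,dt$. Expanding the integrand to second order in $s(t)$ gives (5). $\square$

We also use two simple bounds. First, $D(\phi*\arctan)\ge c\,\omega$. Second, if the Fourier transform $\hat f$ vanishes on $[-\Omega,\Omega]$, where $\Omega\ge1$, then
$$|D(\phi*f)|\le K\Omega e^{-\Omega^2/2}\,\omega\int(1+t^2)|f(t)|\,dt.\tag{6}$$
This follows by Fourier inversion from the $L^1$ norms of $\hat f(\xi)e^{-\xi^2/2}$ and its second derivative.

## Appendix B. Proof of Theorem 1

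**Lower bound.** Let $\pi_0$ put mass $2z$ at each odd multiple of $z$, and take $\kappa=\vartheta I/2$. Then $\pi(\mathbb R)\sim2/\kappa$. Fix a small $\eta$ and let $J=\{t:d(|t|)>0\}$.

By (4), the integral in (2) over the complement of $J$ is at least
$$-\int\frac{(Dm(t))^2}{4(1-\eta)z\,m(t+z)}\,dt\ge-\frac{(2z+o(1))\kappa}{1-\eta}.$$
The set $J$ shrinks to zero, so $m(t+z)\to\vartheta$ uniformly on $J$, by (3). Also,
$$s\,Dm(t)\ge-\eta z\,m(t+z)s^2-O(\kappa^2).$$
The integral over $J$ is therefore at least $(1-2\eta)(1-\eta)^2\,2z\vartheta I+o(I)$.

Since $2z\vartheta I=4z\kappa$, letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ gives $\Delta^*\ge(1-o(1))z\kappa^2$.

**Upper bound.** The following lemma spreads the local cost over the whole line.

**Lemma 3.** *For each $\eta>0$, there is a smooth odd function $\rho$, with bounded derivative and $\rho(\infty)=\vartheta/4+\eta$, such that*
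$$D(\phi*\rho)\ge U+c\,\omega,$$
*where $U\ge Q$ and $U(0)=Q(0)+(\vartheta-\Theta(z))/2$.*

*Proof.* We have $\sum_jQ(y+2jz)=\Theta(y+z)/2$. Choose a smooth, even, compactly supported $\zeta\ge0$ with $\zeta(0)=1$ and $\sum_j\zeta(y+2jz)=1$. Put
$$U(y)=Q(y)+\tfrac12\zeta(y)\{\vartheta-\Theta(y+z)\}.$$
Then $\sum_jU(y+2jz)=\vartheta/2$. Consequently the odd function $D^{-1}U$ equals $\vartheta/4-\sum_{j\ge0}U(y+z+2jz)$. Its derivative is an even Schwartz function with integral $\vartheta/2$.

Cut off the Fourier transform of this derivative smoothly at high frequencies. This gives approximations, converging in the Schwartz topology, of the form $\phi*\rho_i'$. Here $\rho_i$ is odd, $\rho_i'$ is Schwartz and $\rho_i(\infty)=\vartheta/4$. Integrating over $[y-z,y+z]$ shows that
$$\sup_y|D(\phi*\rho_i)(y)-U(y)|/\omega(y)\to0.$$
Take $\rho=\rho_i+(2\eta/\pi)\arctan$ with $i$ large. $\square$

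Fix a small $\eta$, and set
$$v(t)=\operatorname{sign}(t)\{(1+\eta)\varepsilon-(1-\eta)c_0|t|^\gamma\}_+,\qquad W=\int v^2.\tag{7}$$
By (G) and the monotonicity of $d$, we have $v\ge d+\eta\varepsilon$ on $(0,\infty)$ for small $\varepsilon$. Also,
$$2I\le W\le2I(1+O(\eta)+o(1)),\qquad\|v\|_1\asymp\varepsilon^{1+1/\gamma}.$$

Let $k_0$ be an even Schwartz function with $\hat k_0=1$ on $[-1,1]$. Let $v_0$ be the convolution of $v$ with $2Lk_0(2L\,\cdot)$. Then $|v_0|+|v_0'|\le KL^2\|v\|_1\omega^2$. Take
$$s=v-v_0+W\rho .$$
The last two terms and their derivatives are uniformly $o(\varepsilon)$. On $(0,\infty)$, we have $v'\ge-(1-\eta)$ if $\gamma=1$, and $v'=o(1)$ if $\gamma>1$. Thus Lemma 2 applies.

The Fourier transform of $v-v_0$ vanishes on $[-2L,2L]$. By (6), $D(\phi*(v-v_0))=o(W)\omega$. Moreover,
$$\int(1+t^2)|s^2-v^2-W^2\rho^2|\,dt=O(L^4\|v\|_1^2+WL^2\|v\|_1)=o(W).$$
Since the support of $v$ shrinks to zero, $Q*v^2=WQ+o(W)\omega$. Hence (5) and Lemma 3 give
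$$\Delta\le W\{Q-U-(c-o(1))\omega\}+W^2\{Q*\rho^2+o(1)\}.\tag{8}$$

On any fixed compact set, the right-hand side is negative for small $\varepsilon$. Its first term is negative everywhere, and $Q*\rho^2(\psi)\to z\rho(\infty)^2$ as $|\psi|\to\infty$. Therefore
$$\sup\Delta\le(z+o(1))(\vartheta/4+\eta)^2W^2.$$
At $\psi=0$, (8) gives $\Delta(0)\le-(\vartheta-\Theta(z))I$. Letting $\eta$ decrease sufficiently slowly with $\varepsilon$ completes the proof. $\square$

## Appendix C. Proof of Theorem 2

**Part (a).** Here $d\equiv\varepsilon$. Lemma 2 with $s=\varepsilon\operatorname{sign}$ gives $\Delta\le z\varepsilon^2+O(\varepsilon^3)$, because $\phi*s$ is increasing. Conversely, take $\pi_0$ to be Lebesgue measure and $\kappa=\varepsilon^2$. Then (2) and (4) give $\Delta^*\ge((1-\eta)^3-o(1))z\varepsilon^2$ for every $\eta$.

**Part (b).** Put $N=\varepsilon e^{zL}/L$. We must show that $\Delta^*\asymp N^4$. Let
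$$\chi(t)=\left(\frac{\sin(t/4)}{t/4}\right)^4.$$
The square-root phases used below are familiar from Logan's work on functions with a spectral gap [10].

*Lower bound.* Put $\Omega=L-2z-2$ and
$$G(t)=t\,\chi(t)\cosh\big(\Omega\sqrt{z^2-t^2}\big).$$
This is an odd entire function of exponential type at most $\Omega+1$. It has the sign of $t$ on $[-z,z]$, and $|G(t)|\le K|t|^{-3}$ elsewhere. Furthermore,
$$\|G\|_1\le Ke^{z\Omega},\qquad\int_{-z}^z|G|\ge c\,e^{z\Omega}/\Omega .$$
The second bound follows by integrating over $0<t<\Omega^{-1/2}$.

Bernstein's inequality [2, Chapter 11] states that $\|f'\|_1\le A\|f\|_1$ for an integrable entire function of exponential type at most $A$. Hence the series
$$\Gamma=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,G^{(2j)}$$
converges in $L^1$, as does its derivative. Taking Fourier transforms shows that $\phi*\Gamma=G$. The function $q=D^{-1}\Gamma$ therefore satisfies $D(\phi*q)=G$ and
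$$\|q\|_\infty\le K(\|\Gamma\|_1+\|\Gamma'\|_1)\le KL\,e^{z\Omega+(\Omega+1)^2/2}.$$
Since $\varepsilon=e^{-L^2/2}$, this gives $N\|q\|_\infty\le Ke^{-L}\to0$.

Take $\pi_0(d\psi)=(1+\delta q(\psi))\,d\psi$, with $\delta=c_1N$ and $\kappa=c_2N^2$, where $c_1,c_2\in(0,1)$. By (3), Lemma 1 applies, with $m\asymp w$ and $Dm=w(\delta G+O(\kappa))$. Use $\eta=1/2$.

For $0<|t|<z$ we have $d(|t|)=\varepsilon$, so the integrand in (2) is at least $w(\varepsilon\delta|G|/2-K\kappa^2)$. Elsewhere it is at least $-Kw(\delta^2G^2+\kappa^2)$. Consequently
$$\pi(\mathbb R)\Delta^*\ge c\,\delta N-K\delta^2-K\kappa,$$
where $c,K$ do not depend on $c_1,c_2$. Choose $c_1$, and then $c_2$, sufficiently small. As $\pi(\mathbb R)\le3/\kappa$, we obtain $\Delta^*\ge cN^4$.

*Upper bound.* Now put $\Omega=L+1$ and $b=z+1/L$. Define
$$k(t)=\frac{e^{b\Omega}\chi(t)\sin\big(\Omega\sqrt{t^2-b^2}\big)}{\pi|t|}\,\mathbf 1\{|t|>b\}.$$

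**Lemma 4.** *$\int k(t)e^{i\xi t}dt=1$ for $|\xi|\le L$.*

*Proof.* Slit the complex plane along $(-\infty,-b]$ and $[b,\infty)$. Using the principal square root, define
$$H(u)=u^{-1}\chi(u)\exp\{i\xi u+\Omega(b-\sqrt{b^2-u^2})\}.$$
We have $\operatorname{Re}\sqrt{b^2-u^2}\ge|\operatorname{Im}u|$ and $|\chi(u)|\le256e^{|\operatorname{Im}u|}|u|^{-4}$. Hence $|H(u)|\le256e^{b\Omega}|u|^{-5}$.

The only pole is at zero, with residue 1. Thus
$$2\pi i=\int_{|t|>b}\{H(t+i0)-H(t-i0)\}\,dt,$$
and the integrand equals $2\pi i\,k(t)e^{i\xi t}$. $\square$

Let $f(t)=2\operatorname{sign}(t)\int_{|t|}^\infty k$. By Lemma 4, $f=1$ on $(0,b]$. As distributions, $f'=2\delta_0-2k$, where $\delta_0$ is the unit mass at zero. Hence $\hat f=0$ on $[-L,L]$.

Substitute $u=\sqrt{t^2-b^2}$ in the integral of $k$. The integrand becomes $e^{b\Omega}\sin(\Omega u)$ times a function which, together with its derivative, is $O((1+u)^{-5})$. One integration by parts gives
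$$\varepsilon|f|\le KN\omega^2.$$
Also $\varepsilon|f'|\le KNL$ away from zero.

Take $s=\varepsilon f+K_0N^2\arctan$, with $K_0$ a large constant. On $(0,b]$ we have $s\ge\varepsilon\ge d$. For $t>b$ we have $d(t)\le-c/L$, while $s=O(N)=o(1/L)$. Thus Lemma 2 applies. Using (6),
$$\Delta\le(KNL\varepsilon-cK_0N^2+KN^2)\,\omega+KK_0^2N^4,$$
where $c,K$ do not depend on $K_0$. Since $L\varepsilon=o(N)$, the bracket is negative for large $K_0$. Hence $\Delta^*=O(N^4)$. $\square$

## Appendix D. Proof of Theorem 3

Here $z$ is the Student quantile, and we always write $y=x-t$. Put
$$p=\nu+2\ge3,\qquad\beta(y)=\sqrt{\frac{\nu+y^2}{\nu+z^2}},\qquad b=\beta'(z)=\frac z{\nu+z^2}.$$
Let $q$ be the probability density on $(0,\infty)$ proportional to $r^\nu e^{-\nu r^2/2}$. Redefine
$$\Delta(\psi)=\frac{E_\psi\{R|C(X/R)|\}}{E(R)}-2z=\int(|C(x)|-2z)f_\psi(x)\,dx,$$
where $f_\psi(x)=\int_0^\infty r\,q(r)\phi(rx-\psi)\,dr$. We must prove that
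$$\Delta^*\sim\frac{(p-1)p^2b^3I^2}{4z^2}.\tag{9}$$

### D.1 Lower bound

Take $\kappa=pb^2I/(2z^2)\asymp\varepsilon^3$, and write $H_x=1+\kappa|x|$. Define $\mathcal Mf(x)=Ef(x\tilde R)$, where $\sqrt\nu\tilde R\sim\chi_p$.

**The prior.** Let
$$\pi(\psi)=E\exp(-\kappa\sqrt\nu\,S|\psi|),\qquad S\sim\chi_{p+1}.$$
The product of independent $\chi_p$ and $\chi_{p+1}$ variables is Gamma$(p,1)$, as one sees by applying the duplication formula to its moments. Hence $\mathcal M\pi(x)=H_x^{-p}$.

Put $m=\mathcal M(\phi*\pi)=E(R)\int\pi(\psi)f_\psi\,d\psi$. Then $\int m=\int\mathcal M\pi=2/\{(p-1)\kappa\}$.

The distribution $\pi''$ is the sum of a function that is $O(\kappa^2\pi)$ and an atom of size $O(\kappa)$ at zero. The difference $\phi*\pi-\pi$ is the convolution of $\pi''$ with $u\mapsto E(Z-|u|)_+$, where $Z\sim N(0,1)$. Since $|\pi'|\le K\kappa\pi$, this difference is $O(\kappa^2\pi+\kappa e^{-|\psi|})$. Applying $\mathcal M$ gives
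$$m(x)=H_x^{-p}+O(\kappa^2H_x^{-p}+\kappa(1+|x|)^{-p}),$$
and therefore
$$m(x)^{-1/p}=H_x+O(\kappa^2H_x+\kappa\omega(x)).\tag{10}$$

**The multiplier.** Fix a continuous function $\ell$ with compact support in $(0,\infty)$, and put $\mu=\mathcal M\ell$. Then $\mu$ is continuous and $|\mu(u)|\le K(1+u)^{-p}$. For small $\varepsilon$, the integrable function $\lambda(\psi)=\pi(\psi)-\varepsilon\ell(|\psi|/\varepsilon)$ is positive.

Integrate the coverage constraint against $\lambda(\psi\sqrt{1+z^2/\nu})\,d\psi$, and substitute $\psi=Rt$ and $X=Rx$. The result is
$$\iint(\mathbf 1\{t\in C(x)\}-\mathbf 1\{|y|\le z\})\,k(x,t)\,dx\,dt\ge0,$$
where, with $\beta=\beta(y)$,
$$k=\beta^{-p}\mathcal M\lambda(t/\beta)=(\beta+\kappa|t|)^{-p}-\varepsilon\beta^{-p}\mu\big(|t|/(\varepsilon\beta)\big).$$
Since $p\ge3$,
$$k^{-1/p}=\beta+\kappa|t|+O\big(\varepsilon\beta\{1+|t|/(\varepsilon\beta)\}^{-2}+\kappa^3(\beta+H_x)\big).\tag{11}$$

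**Reduction to two integrals.** Define
$$\mathcal E=\{|y|\le z,\ m>k\}\cup\{|y|>z,\ m<k\},$$
$$\mathcal F=\{t\ne0,\ d(|t|)>0,\ 0\le y\operatorname{sign}t\le g(|t|)\}.$$
Subtracting the integrated coverage constraint from $\int(|C|-2z)m$ gives
$$\frac{2\sup\Delta}{(p-1)\kappa}\ge\iint_{t\in C(x)}(m-k)_++\iint_{t\notin C(x)}(k-m)_+-\iint_{\mathcal E}|m-k|.$$

Let $B=\{x:|x|\le2z,\ x\notin C(x)\}$. By (1), every point of $\mathcal F$ with $t\notin C(x)$ has $x\in B$. On $\mathcal F$, both $t$ and $(m-k)_+$ are $O(\varepsilon)$. The first integral is therefore at least $\iint_{\mathcal F}(m-k)_+-o(1)|B|$.

On the other hand, $k-m\ge c$ when $|x|\le2z$ and $|y|\le z/2$. As in Lemma 1, the second integral is at least $c|B|$. Hence
$$\frac{2\Delta^*}{(p-1)\kappa}\ge\iint_{\mathcal F}(m-k)_+-\iint_{\mathcal E}|m-k|.\tag{12}$$

**Evaluation.** By (10) and (11), $|\beta-1|\le K(\varepsilon\beta+\kappa^2H_x)$ on $\mathcal E$. In particular, $|y|\le K(1+\kappa^2H_x)$ there. Since $m+k\le KH_x^{-3}$, the part of $\mathcal E$ with $|x|>\kappa^{-5/2}$ contributes $O(\kappa^2)$.

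The rest of $\mathcal E$ lies in the strips $||y|-z|\le K\varepsilon$. On these strips,
$$m-k=(p+o(1))H_t^{-p-1}\Big\{\beta(y)-1-\kappa z\operatorname{sign}(yt)+\frac\varepsilon p\,\mu(|t|/\varepsilon)+O(r(t))\Big\},$$
where
$$r(t)=\kappa\varepsilon+\kappa^2H_t+\kappa\omega(t)+o(\varepsilon)(1+|t|/\varepsilon)^{-2}.$$
To see this, combine (10) with (11) when $|t|\ge1$, and with the formula for $k$ when $|t|<1$.

We have $\int r^2H_t^{-p-1}dt=o(\varepsilon^3)$. By the Cauchy–Schwarz inequality, $r$ therefore changes the following integrals by only $o(\varepsilon^3)$.

Integrate first over $y$, using $\beta(y)-1$ as the variable on each strip. Let $\|\cdot\|$ be the $L^2(0,\infty)$ norm, and put $d_0(u)=(1-c_0u)_+$, so that $I\sim\varepsilon^3\|d_0\|^2$. We obtain
$$\iint_{\mathcal E}|m-k|\le\frac pb\int H_t^{-p-1}\Big\{\kappa^2z^2+\frac{\varepsilon^2}{p^2}\mu^2(|t|/\varepsilon)\Big\}dt+o(\varepsilon^3)\le\frac{2z^2\kappa}b+\frac{2\varepsilon^3\|\mu\|^2}{pb}+o(\varepsilon^3),$$
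$$\iint_{\mathcal F}(m-k)_+\ge\frac{p\,\varepsilon^3}b\int_0^{1/c_0}(b\,d_0+\mu/p)_+^2\,du+o(\varepsilon^3).$$

The operator $\mathcal M$ is bounded on $L^2(0,\infty)$. Its Mellin multiplier $E\tilde R^{-1/2-i\xi}$ never vanishes, because the gamma function has no zeros. Its range is thus dense, and we may choose $\mu$ arbitrarily close to $pb\,d_0$. Consequently, (12) yields
$$\frac{2\Delta^*}{(p-1)\kappa}\ge4pbI-2pbI-\frac{2z^2\kappa}b-o(I)=(1-o(1))\,pbI.$$
This is the lower bound in (9).

### D.2 Upper bound

**The interval.** Define $h$ and $y_\pm$ as in Appendix A, but using the $t_\nu$ distribution. Then
$$h(s)=z+(p-1)b\,s^2/2+O(s^4).$$
Take $v$ and $W$ from (7), and put $s=v+W\rho$. Here $\rho$ is a fixed smooth odd function with $\rho'=O(\omega)$, to be chosen later.

Put $u=t/\beta(y)$, and let $C(x)$ be the closure of the set of $t$ for which
$$y_-(s(u))\le y\le y_+(s(u)).\tag{13}$$
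At $x=X/R$ and $t=\psi/R$, the variable $y$ has the $t_\nu$ distribution. The variable $u$ is a function of $(X-\psi)^2+\nu R^2$, which is independent of $y$ by spherical symmetry. Thus (13) has probability $1-\alpha$.

For fixed $x$, only values with $||y|-z|\le K\varepsilon$ are in doubt in (13). There, $y-y_\pm(s(u))$ has derivative
$$1+y_\pm'(s(u))\,s'(u)\,\frac{1+u\beta'(y)}{\beta(y)}\ge\eta-O(\varepsilon)\tag{14}$$
with respect to $y$, and any jump is upward. Hence $C(x)$ is an interval. By symmetry, it has the form $[x-Y(x),\,x+Y(-x)]$.

To check inclusion, suppose that $x>0$ and $T(x)<t\le x$, so that $0\le y\le g(t)$. If $y\le z-\varepsilon$, then (13) holds because $s(u)\ge-O(\varepsilon^3)$. Otherwise $t=O(\varepsilon)$ by (G), and $u=t+O(\varepsilon^2)$. Then $s(u)\ge v(t)-O(\varepsilon^2)\ge d(t)$, so (13) again holds. Thus $C$ is compatible.

**Its expected length.** Let $Y_0$ be the function $Y$ obtained when $\rho=0$. It equals $z$ outside a range $|x-z|\le K\varepsilon$. Inside this range, $W\rho(u)=O(\varepsilon^4)$ at the relevant $u$, so $Y-Y_0=O(\varepsilon^4)$ by (14). Outside it, $Y=y_+(W\rho(u))$ with $u=x-z+O(W(1+|x|))$. Therefore
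$$Y(x)=Y_0(x)+W\rho(x-z)+\tfrac12(p-1)bW^2\rho(\infty)^2+O\Big(\varepsilon^4\mathbf 1\{|x|\le2z\}+\frac{W^2}{1+|x|}+W^3\Big).$$

Let $\|f\|_*$ denote the $C^2$ norm on $[-2z,2z]$. A change of variables and Taylor expansion give
$$\int(Y_0-z)f=\int du\int_z^{y_+(v(u))}f(y+u\beta(y))\,\beta(y)\,dy=W\{\tfrac12pb\,f(z)+c_3f'(z)\}+O(\varepsilon^4)\|f\|_* .$$
Here $c_3=\frac12+W^{-1}\int uv(u)\,du$ does not depend on $\varepsilon$. The first-order term vanishes because $v$ is odd. Define
$$V(f)=\tfrac12pb\{f(z)+f(-z)\}+c_3\{f'(z)-f'(-z)\}.$$
Since $\|f_\psi\|_*\le K\omega(\psi)$,
$$\begin{aligned}\Delta(\psi)={}&W\Big\{V(f_\psi)-\int f_\psi\,D\rho+O(\varepsilon)\omega(\psi)\Big\}\\&+W^2\Big\{(p-1)b\,\rho(\infty)^2+O\Big(W+\int\frac{f_\psi(x)}{1+|x|}dx\Big)\Big\}.\end{aligned}\tag{15}$$

**Lemma 5.** *The function $\rho$ can be chosen so that $\rho(\infty)=pb/(4z)+\eta$ and*
$$\int f_\psi\,D\rho\ge V(f_\psi)+c\,\omega(\psi)\quad\text{for all }\psi .$$

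*Proof.* Fix $\eta'>0$. Mollifying $V$ gives a smooth even function $U$, supported in $[-2z,2z]$, with
$$\int U=pb,\qquad\Big|V(f_\psi)-\int Uf_\psi\Big|\le\eta'\omega(\psi).$$
For $x>z$, we have $D^{-1}U(x)=pb/(4z)+P(x)$, where $P$ is smooth and $2z$-periodic with mean zero.

Let $\zeta$ be smooth, equal to 0 on $[0,1]$ and equal to 1 on $[2,\infty)$. For large $M$, put
$$\rho_0(x)=D^{-1}U(x)-\operatorname{sign}(x)P(|x|)\,\zeta(|x|/M).$$
Then $\rho_0=pb/(4z)$ on $[2M,\infty)$. The function $U-D\rho_0$ is even. For $x>0$, it is $P(x+z)$ times a function supported in $[M/2,3M]$ whose $j$th derivative is $O(M^{-1-j})$. Two integrations by parts, using periodic antiderivatives of $P$, give
$$\Big|\int(U-D\rho_0)f_\psi\Big|\le KM^{-3}\sum_{j=0}^2\int_{|x|\le3M}|x^jf_\psi^{(j)}(x)|\,dx.$$

The operators $x\partial_x$ and $r\partial_r$ agree on $\phi(rx-\psi)$. Integration by parts in $r$ therefore bounds each integral on the right by
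$$K\int(1+r^4)\,q(r)\,P_\psi(|X|\le3Mr)\,dr\le KM^2\omega(\psi).$$
Here we used $P_\psi(|X|\le3Mr)\le(1+9M^2r^2)E_\psi\omega(X)$. Thus
$$\Big|V(f_\psi)-\int f_\psi\,D\rho_0\Big|\le(\eta'+K/M)\,\omega(\psi).$$

Finally, $\int f_\psi\,D\arctan\ge c\,\omega(\psi)$. Take $\rho=\rho_0+(2\eta/\pi)\arctan$, choosing first $\eta'$ small and then $M$ large. $\square$

With this $\rho$, the first term of (15) is at most $-cW\omega(\psi)$ for small $\varepsilon$. It dominates the second term on every fixed compact set. Also, $\int f_\psi(x)(1+|x|)^{-1}dx\to0$ as $|\psi|\to\infty$. Hence
$$\sup\Delta\le(1+o(1))(p-1)b\,\Big(\frac{pb}{4z}+\eta\Big)^2W^2 .$$
Since $W=2I(1+O(\eta)+o(1))$, letting $\eta\downarrow0$ proves (9). $\square$
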